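# The accelerated proximal gradient method can diverge on a semialgebraic function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wang and Xu proved that the safeguarded accelerated proximal gradient (APG) method converges with finite length on Kurdyka-Łojasiewicz functions with bounded sublevel sets, after replacing Nesterov's momentum $k/(k+3)$ by $1/(k+1)$. We show that the original method can diverge even on semialgebraic problems. Given a constant stepsize and a momentum sequence $\beta_k=1-\alpha/k+O(k^{-7/4})$ in $(0,1]$ with $\alpha>2$, we construct a coercive semialgebraic $C^2$ function on $\mathbb R^4$ whose gradient has an arbitrarily small Lipschitz constant. On this function every extrapolation is accepted, the values decrease to the global minimum at the exact order $k^{-3/2}$, and the iterates accumulate on an entire circle. This happens for an open set of starting points and stepsizes. The result also applies to Nesterov's method, FISTA, monotone FISTA, and the function and gradient restart schemes. The Hessian of our function is not Lipschitz continuous.

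*2020 Mathematics Subject Classification.* 90C26, 90C30, 65K05, 14P10.

*Key words and phrases.* accelerated proximal gradient method, Nesterov momentum, semialgebraic function, Kurdyka-Łojasiewicz property, nonconvergence.

## 1. INTRODUCTION

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ has a Lipschitz continuous gradient and $g$ is proper and lower semicontinuous.

For convex problems with a solution, Nesterov's momentum gives the rate $O(1/k^2)$ [4, 15], and the iterates converge [8, 9, 12]. In infinite dimensions the convergence may be only weak [21]. For nonconvex problems, Li, Zhou, Liang and Varshney [14], following [20], analyzed an APG method with momentum $\beta_k=k/(k+3)$ that accepts the extrapolated point only if it lowers $F$. They proved that its cluster points are critical and estimated the function values. Wang and Xu [19] then proved convergence with finite length under the Kurdyka-Łojasiewicz (KL) property. To do so they changed the momentum to $1/(k+1)$, and their argument needs $\sup_k\beta_k<1$. The same restriction appears in other KL analyses of inertial methods, such as [16].

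This leaves two questions about the method with its original momentum. Do the iterates converge, and is the rate $O(1/k^2)$ retained? The basic test class is that of semialgebraic functions. It supplies most applications of KL theory, and bounded proximal gradient sequences converge on it [2].

We answer both questions in the negative. Our example has $g=0$, and $f$ is a coercive semialgebraic $C^2$ function of four variables, built for the given momentum sequence and stepsize. The failure persists under small changes of the starting point and of the stepsize. A variant has $f$ a concave quadratic and $g$ convex and semialgebraic.

The classical nonconvergent descent sequences [1], like the convex examples of [7], use functions with infinitely many oscillations. A semialgebraic function cannot contain such a prescribed path. The heavy ball method can cycle on a piecewise quadratic function [13], but there the values do not decrease to the minimum. Examples on which gradient restart never occurs are given in [3]. We know of no published semialgebraic example in which Nesterov's iterates decrease the objective to its minimum and fail to converge.

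The idea is as follows. One pair of coordinates orbits the origin in the potential $|z|^6/6$, to which we add a low sawtooth with finitely many narrow cliffs. An iterate that lands on a cliff gains much more kinetic energy than the height of the cliff, and this offsets most of the friction $1-\beta_k$. The number of iterations between successive cliffs grows by the same integer each time, and this resonance is stable. The positions of the cliffs depend on a second angle, so their reaction turns the other pair of coordinates around a circle forever.

The resonance is borrowed from physics. It is Veksler's phase stability [18], known in dynamics through the accelerator modes of the standard map [10]. We also use modified equations from numerical analysis [11].

## 2. PRELIMINARIES

We identify $\mathbb R^2$ with $\mathbb C$ and write $e_1,\dots,e_4$ for the standard basis of $\mathbb R^4$. The matrix of the form $dZ_1\wedge dZ_2+dZ_3\wedge dZ_4$ is denoted by $J$. A matrix $A$ is *symplectic* if $A^TJA=J$.

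### 2.1. Semialgebraic Functions

A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This class is closed under sums, products, compositions and partial suprema. Every proper lower semicontinuous semialgebraic function has the KL property [2, 6].

### 2.2. Modified Equations

**Lemma 2.1.** *Let $V(X,\Delta)$ be of class $C^\infty$, possibly with further parameters. There is a smooth field $\tilde V=V_0+\Delta V_1+\Delta^2V_2$, with*

$$V_0=V(\cdot,0),\qquad V_1=\partial_\Delta V(\cdot,0)-\tfrac12(DV_0)V_0,$$

*whose flow at time $\Delta$ equals $X+\Delta V(X,\Delta)+O(\Delta^4)$, locally uniformly.*

*Suppose that $X_0$ is within $O(\Delta)$ of the initial point of a compact solution arc of $V_0$, and that*

$$X_{l+1}=X_l+\Delta V(X_l,\Delta)+O(\Delta^{7/2})$$

*while $X_l$ remains in a fixed neighborhood of this arc. Then, over the duration of the arc, $X_l$ is within $O(\Delta^{5/2})$ of the solution of $\tilde V$ through $X_0$ at time $l\Delta$.*

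*Proof.* The first assertion is the standard matching of Taylor coefficients [11, Section IX.1]. The flow at time $\Delta$ has Lipschitz constant $1+O(\Delta)$, and there are $O(1/\Delta)$ steps. The discrete Gronwall inequality gives the second assertion. $\square$

The fields $V_0,V_1,V_2$ are uniquely determined, so they inherit the symmetries of the step.

### 2.3. Nearly Symplectic Matrices

The next lemma uses the classical argument of Krein.

**Lemma 2.2.** *Let $A$ be symplectic with four distinct eigenvalues of modulus one. Every real matrix $A'$ near $A$ has a matrix of eigenvectors $P(A')$ depending smoothly on $A'$. If $\|A'^TJA'-\gamma J\|\le\epsilon$, then*

$$\|P(A')^{-1}A'\xi\|\le(\gamma+C\epsilon)^{1/2}\|P(A')^{-1}\xi\|\quad\text{for all }\xi,$$

*where $C$ depends only on $A$.*

*Proof.* Simple eigenvalues and their eigenvectors vary smoothly. If $Av=\omega v$ and $Av'=\omega'v'$, then $v^*Jv'=\bar\omega\omega'\,v^*Jv'$. Thus $v^*Jv'=0$ when $\omega\ne\omega'$. Since $J$ is invertible, $v^*Jv\neq0$ for each eigenvector $v$ of $A$.

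Hence $|v^*Jv|$ is bounded below for unit eigenvectors $v$ of $A'$. The corresponding eigenvalue satisfies

$$(|\omega|^2-\gamma)\,v^*Jv=v^*(A'^TJA'-\gamma J)v,$$

so $|\omega|^2\le\gamma+C\epsilon$. $\square$

### 2.4. Circular Motion

Fix $\alpha>2$. Choose an integer $N\ge8$ such that $\tau:=2\pi/N$ satisfies

$$(\alpha-1)\Big(\frac{\sqrt2\,\tau}{\sin(\sqrt2\,\tau)}-1\Big)\le\frac12 .\tag{2.2}$$

For small $h\ge0$, consider the planar system $\dot u=q$, $\dot q=-|u|^4u-(2\alpha h/\tau)q$. Write $u=re^{i\chi}$, $q=(p+ij/r)e^{i\chi}$ and $Z=(r,p,\chi,j)$. The system becomes

$$\dot r=p,\qquad \dot p=\frac{j^2}{r^3}-r^5-\frac{2\alpha h}{\tau}p,\qquad \dot\chi=\frac j{r^2},\qquad \frac{dj}{dt}=-\frac{2\alpha h}{\tau}j.\tag{2.3}$$

Let $\Phi_h$ be its flow at time $\tau$, followed by the rescaling

$$\mathcal R_h(Z)=\big((1+h)^{1/2}r,\ (1+h)^{3/2}p,\ \chi-\tau,\ (1+h)^2j\big).$$

The point $Z^*=(1,0,0,1)$ is fixed by $\Phi_0$. Since (2.3) is a Hamiltonian system with uniform friction,

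$$D\Phi_h^T\,J\,D\Phi_h=(1+h)^2e^{-2\alpha h}J.\tag{2.4}$$

The solution of (2.3) starting at $Z^*+h\zeta(0)$ is $Z^*+te_3+h\zeta(t)+O(h^2)$, where

$$\dot\zeta_1=\zeta_2,\qquad\dot\zeta_2=2\zeta_4-8\zeta_1,\qquad\dot\zeta_3=\zeta_4-2\zeta_1,\qquad\dot\zeta_4=-2\alpha/\tau.\tag{2.5}$$

Therefore $\Phi_h(Z^*+h\zeta)=Z^*+h(A_0\zeta+a)+O(h^2)$, where the symplectic matrix $A_0$ and the vector $a$ are defined by

$$A_0\zeta(0)+a=\zeta(\tau)+(\tfrac12,0,0,2).$$

The fourth coordinate of $A_0\zeta+a$ is $\zeta_4+2-2\alpha$.

**Lemma 2.3.** *Put $A_\kappa\zeta=A_0(\zeta-\kappa\zeta_3e_4)$. The following hold for all small $\kappa>0$.*

- *(i) $A_\kappa$ is symplectic and has four distinct nonreal eigenvalues of modulus one.*
- *(ii) The unique solution $\zeta^\infty$ of $\zeta=A_\kappa\zeta+(2\alpha-2)A_0e_4+a$ has $\zeta_3^\infty=0$. The solution of (2.5) with $\zeta(0)=\zeta^\infty+(2\alpha-2)e_4$ satisfies $\zeta_2(t)\le-1/(4\tau)$ on $[0,\tau]$.*

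*Proof.* (i) $A_\kappa$ is a product of symplectic matrices. In the coordinates $(\zeta_1-\zeta_4/4,\ \zeta_2;\ \zeta_3-\zeta_2/4,\ \zeta_4)$, the matrix $A_0$ is the direct sum of a block with eigenvalues $e^{\pm i\sqrt8\tau}$ and the block $\begin{pmatrix}1&\tau/2\\0&1\end{pmatrix}$. Note that $0<\sqrt8\,\tau<\pi$. Letting $\omega\to1$ in

$$\det(\omega I-A_\kappa)=\det(\omega I-A_0)\big(1+\kappa e_3^T(\omega I-A_0)^{-1}A_0e_4\big)$$

gives $\det(I-A_\kappa)=\kappa\tau(1-\cos\sqrt8\,\tau)>0$.

The characteristic polynomial is reciprocal, so it factors as $(\omega^2-a_1\omega+1)(\omega^2-a_2\omega+1)$. For small $\kappa$, the numbers $a_1,a_2$ are real and close to $2\cos\sqrt8\,\tau$ and $2$, respectively. Since $(2-a_1)(2-a_2)>0$, we have $a_2<2$. This proves (i).

(ii) The fourth coordinate of the equation gives $\zeta_3^\infty=0$. The first two then give $\zeta_1(\tau)-\zeta_1(0)=-1/2$ and $\zeta_2(\tau)=\zeta_2(0)$. Hence $\eta=\zeta_1-\zeta_4/4$ satisfies

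$$\ddot\eta=-8\eta,\qquad \eta(\tau)-\eta(0)=\frac{\alpha-1}2,\qquad \dot\eta(\tau)=\dot\eta(0).$$

It follows that

$$\eta(t)=\frac{(\alpha-1)\sin(\sqrt8(t-\tau/2))}{4\sin(\sqrt2\,\tau)}.$$

As $\zeta_2=\dot\eta-\alpha/(2\tau)$, the bound follows from (2.2). $\square$

We fix such a $\kappa$ from now on.

## 3. MAIN RESULTS

We consider (1.1) under the following assumptions.

- (A1) $F$ is proper, lower semicontinuous and bounded below, and its sublevel sets are bounded.
- (A2) $\nabla f$ is $L$-Lipschitz continuous.

With $\beta_k=k/(k+3)$, the following method is Algorithm 3 of [14] and Algorithm 1 of [19].

---

**Algorithm 1** (APG with a function value safeguard)

**Input:** $y_1=x_0$, momentum sequence $(\beta_k)$, stepsize $0<\lambda<1/L$.

**for** $k=1,2,\dots$ **do**

- $x_k\in\operatorname{prox}_{\lambda g}(y_k-\lambda\nabla f(y_k))$.
- $v_k=x_k+\beta_k(x_k-x_{k-1})$.
- **if** $F(v_k)<F(x_k)$ **then** $y_{k+1}=v_k$, **else** $y_{k+1}=x_k$.

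**end for**

---

For a constant stepsize, the result of Wang and Xu reads as follows.

**Theorem 3.1.** [19, Theorem 3.2] *Assume (A1) and (A2), let $F$ be a KL function, and take $\beta_k=1/(k+1)$. Then $(x_k)$ has finite length and converges to a critical point of $F$.*

We treat momentum sequences of Nesterov type:

$$0\le\beta_1\le1,\qquad 0<\beta_k\le 1\ \ (k\ge2),\qquad \beta_k=1-\frac\alpha k+O(k^{-7/4}),\qquad\alpha>2.\tag{3.6}$$

**Theorem 3.2.** *Let $(\beta_k)$ satisfy (3.6), and let $L>0$ and $0<\lambda_0<1/L$. There is a coercive semialgebraic $C^2$ function $f:\mathbb R^4\to[0,\infty)$, with $L$-Lipschitz gradient, whose zero set is a circle $\Omega$. There are also a nonempty open set $\mathcal U\subset\mathbb R^4$ and an open interval $\mathcal I\ni\lambda_0$ such that, for $g=0$, $x_0\in\mathcal U$ and $\lambda\in\mathcal I$, Algorithm 1 has the following properties.*

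- *(i) $f(v_k)<f(x_k)$ whenever $\beta_k>0$, so that $y_{k+1}=v_k$ for every $k$. Moreover, $\langle\nabla f(y_k),x_k-x_{k-1}\rangle<0$ for every $k$.*
- *(ii) The set of cluster points of $(x_k)$ is the whole circle $\Omega$. In particular, $(x_k)$ diverges and has infinite length.*
- *(iii) $k^{3/2}\big(f(x_k)-\min f\big)$ converges to a positive number.*

Condition (3.6) holds for $k/(k+3)$ and for $(k-1)/(k+\alpha-1)$ with $\alpha>2$. It also holds for the sequence $(t_k-1)/t_{k+1}$ of [4, 15], which equals $1-3/k+O(k^{-2}\log k)$.

By (i) and the descent lemma, $f(x_k)<f(y_k)\le f(x_{k-1})$. Thus the monotonicity test of [5] and the two restart tests of [17] never intervene. This gives the first corollary.

**Corollary 3.1.** *For each of the following methods with constant stepsize, there are $f$, $\mathcal U$ and $\mathcal I$ as in Theorem 3.2 for which (ii) and (iii) hold: Nesterov's method and FISTA [4, 15], the variant of Chambolle and Dossal [9], monotone FISTA [5], and the function and gradient restart schemes [17].*

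In the composite setting, the failure also occurs with polynomial $f$ and convex $g$.

**Corollary 3.2.** *Let $(\beta_k)$, $L$ and $\lambda_0$ be as in Theorem 3.2. There are a concave quadratic $f$ and a finite convex semialgebraic $g$ on $\mathbb R^4$, satisfying (A1) and (A2), for which Algorithm 1 with stepsize $\lambda_0$ diverges from a nonempty open set of starting points.*

For the proofs, put $d_k=y_k-x_{k-1}$. When all extrapolations are accepted and $g=0$, the algorithm is

$$d_{k+1}=\beta_k\big(d_k-\lambda\nabla f(y_k)\big),\qquad y_{k+1}=y_k-\lambda\nabla f(y_k)+d_{k+1}.\tag{3.7}$$

We analyze (3.7) and verify the safeguard afterwards. Since $f$ can be divided by $\lambda_0$ at the end, it suffices to take $\lambda_0=1$ and make the Hessian arbitrarily small.

### 3.1. The Objective Near the Circle

Write points of $\mathbb R^4$ as $(z,w)\in\mathbb C^2$, and let $\Omega=\{z=0,\ |w|=1\}$. Let $m$ be a large integer, let $0<c<1/2$, and set

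$$K=\frac{(2\alpha-2)m}{\tau}+\tau+2,\qquad B_0(\vartheta)=-K\vartheta+\frac\kappa2\vartheta^2.$$

Choose $0<\vartheta_0\le1/10$ so that $|B_0|\le1/2$ and $B_0'\le-1$ on $[-2\vartheta_0,2\vartheta_0]$. Let $B$ be a piecewise polynomial $C^2$ function that equals $B_0$ on this interval, equals $1$ on $(-\infty,-1/2]$, and equals $-1$ on $[1/2,\infty)$.

For $zw\ne0$, let $\chi\in[-\tau/2,\tau/2)$ be the argument of $z\bar w$ modulo $\tau$. Define

$$H(z,w)=\frac{|z|^6}6+\frac c2(|w|-1)^2,\qquad \vartheta=\frac{2\sin(N\chi/2)}{N|z|^2},$$

$$f_0=H+|z|^8\,\Sigma,\qquad \Sigma=\cos(N\chi/2)\,B(\vartheta),\tag{3.8}$$

with $f_0=H$ when $z=0$. We work on $\mathcal D=\{|z|<r_0,\ ||w|-1|<1/2\}$, where $r_0^2<2/N$ and $r_0^2\sup|B|\le1/12$.

We call the regions $|\vartheta|\le1/2$ the *cliffs*. Between two successive cliffs, taking now $\chi\in(0,\tau)$, we have

$$\Sigma=S(\chi):=-\cos(N\chi/2).$$

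In particular, (3.8) is smooth across $\chi=\pm\tau/2$.

The function $f_0$ is semialgebraic, because $e^{iN\chi/2}$ is a semialgebraic choice of square root of $(z\bar w/|zw|)^N$. The derivatives of order $l\le2$ of $|z|^8\Sigma$ are $O(|z|^{8-3l})$. Hence $f_0$ is $C^2$ on $\mathcal D$, and

$$\|\nabla^2f_0\|\le c+O(|z|^2),\qquad f_0\ge\frac{|z|^6}{12}+\frac c2(|w|-1)^2.\tag{3.9}$$

**Convention on constants.** The symbol $C_0$ denotes constants that depend only on $\alpha,N,\kappa$. In particular, they do not depend on $m$. The constants in $O(\cdot)$, and the meaning of "$n$ large" and "$\lambda$ near $1$", may also depend on $m,B,c$ and $(\beta_k)$. All estimates are uniform for $\lambda$ near $1$.

### 3.2. The Motion Between Two Cliffs

Put $k_n=mn(n-1)/2$. The $n$th *block* consists of the $mn$ steps $k_n\le k<k_{n+1}$. In this block we set

$$h=\frac1n,\qquad\Delta=\frac{\tau h}m,\qquad\mu=\frac\Delta{\sqrt\lambda},\qquad R=\sqrt\mu,\qquad t=(k-k_n)\Delta,$$

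and use the coordinates

$$y_k=\big(Ru,\ (1+\rho)e^{is}\big),\qquad d_k=\big(R\Delta q,\ (\sigma+i\mu\Delta b)e^{is}\big),$$

$$u=re^{i(\chi+s)},\qquad q=(p+ij/r)e^{i(\chi+s)},\qquad Z=(r,p,\chi,j).$$

Here $s$ and $\chi$ are real variables. Since $f_0$ is invariant under $z\mapsto e^{i\tau}z$, we may subtract $\tau$ from $\chi$ at the end of each block. Passing to the next block then replaces $(Z,b)$ by $(\mathcal R_hZ,(1+h)^2b)$.

We have $f_0=R^6U+c\rho^2/2$ with $U=r^6/6+\mu r^8\Sigma$. We first study an *auxiliary iteration*. This is (3.7) with $U$ replaced by

$$U^{\rm c}=\frac{r^6}6+\mu r^8\cos(N\chi/2)B_0(\vartheta)\quad(k=k_n),\qquad U^{\rm s}=\frac{r^6}6+\mu r^8S(\chi)\quad(k_n<k<k_{n+1}),$$

where $\vartheta=2\sin(N\chi/2)/(N\mu r^2)$. Lemma 3.3 will show that this is the true iteration for $f_0$.

At time $k_n$, write $Z=Z^*+h\zeta^n$ and $b=b^n$. Define the *impulse*

$$\iota(\zeta)=\frac{K\tau}m-\kappa\sqrt\lambda\,\zeta_3 .$$

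The matrix $\begin{pmatrix}1-2\lambda c&1\\-\lambda c&1\end{pmatrix}$ has spectral radius $\sqrt{1-\lambda c}$. Fix a norm $\|\cdot\|_*$ in which it is a uniform contraction for $\lambda$ near $1$.

**Lemma 3.1.** *There is a map $M(\zeta,b,h)$, smooth in $(\zeta,b,h,\lambda)$ up to and including $h=0$, with the following properties. Let $n$ be large. Suppose that $\zeta=\zeta^n$ and $b=b^n$ satisfy $\|\zeta-\zeta^\infty\|\le1$ and $|b|\le2$, and that*

$$\|(\rho,\sigma)\|_*<k^{-7/4}\tag{3.10}$$

*at $k=k_n$.*

*(i) Inequality (3.10) holds up to $k=k_{n+1}$. Over the block, $s$ changes by $\tau\mu b+O(h^2)$, and*

$$\zeta^{n+1}=M(\zeta,b,h)+O(h^{3/2}),$$

$$b^{n+1}=b+h\Big[-(2\alpha-2)b-\iota(\zeta)+\frac{2\tau}{m\sqrt\lambda}\Big]+O(h^2).$$

*(ii) We have*

$$M(\zeta,b,0)=A_0\big(\zeta+\iota(\zeta)e_4\big)+a+m^{-1}a'(b,\lambda),$$

*where $a'$ is smooth, does not depend on $m,B,c$, and has fourth coordinate $-\tau(\tau+2/\sqrt\lambda)$.*

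*(iii) We have*

$$\big\|(D_\zeta M)^TJ\,D_\zeta M-(1+h)^4e^{-2\alpha h}J\big\|\le C_0h/m+O(h^2).$$

*(iv) At the times $t=\Delta,2\Delta,\dots,\tau$,*

$$\|Z-Z^*-te_3-h\zeta(t)\|\le C_0h/m+O(h^2),$$

*where $\zeta(t)$ solves (2.5) with $\zeta(0)=\zeta+\iota(\zeta)e_4$.*

*Proof. Step 1: one iteration.* Put $G=\nabla_uU$. Since $\lambda R^4=\Delta^2$, the $z$-part of (3.7) is exactly

$$q^+=\beta_k(q-\Delta G),\qquad u^+=u-\Delta^2G+\Delta q^+.\tag{3.11}$$

The $w$-part of $\lambda$ times the gradient is $\big(\lambda c\rho-i\mu\Delta^2U_\chi/(1+\rho)\big)e^{is}$.

Suppose that $b$ and $U_\chi$ are bounded and (3.10) holds. In the frame $e^{is}$, the tangential displacements of $w$ are $O(h^2)$ and the radial ones are $O(h^{7/2})$. Passing to the new frame gives

$$b^+=\beta_k(b+\Delta U_\chi)+O(h^{7/2}),\qquad s^+=s+\mu\Delta^2U_\chi+\mu\Delta b^++O(h^{11/2}),\tag{3.12}$$

$$\rho^+=(1-2\lambda c)\rho+\sigma+O(h^4),\qquad\sigma^+=-\lambda c\rho+\sigma+O(h^4).$$

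Since $k$ is of order $h^{-2}$, the last two equations preserve (3.10). By (3.6),

$$\beta_k=\bar\beta+O(h^{7/2}),\qquad\bar\beta:=1-\frac\alpha k=1-\frac{2\alpha h\Delta}{\tau+h(2t-\tau)}.$$

The *model step* is (3.11)–(3.12) with $\bar\beta$ in place of $\beta_k$ and without remainders. It differs from the actual step by $O(h^{7/2})$.

*Step 2: the first step of the block.* For $Z=Z^*+h\zeta$, the quantities $\vartheta$, $U^{\rm c}_r$ and $U^{\rm c}_\chi$ are smooth in $(\zeta,h,\lambda)$, including at $h=0$. Direct differentiation gives

$$\vartheta=\frac{m\sqrt\lambda}{\tau}\zeta_3+O(h),\qquad U^{\rm c}_r=1+O(h),\qquad U^{\rm c}_\chi=B_0'(\vartheta)+O(h),\tag{3.13}$$

$$U^{\rm c}_{\chi\chi}=\kappa/\mu+O(1),\qquad U^{\rm c}_{r\chi}=O(1),\qquad U^{\rm c}_{rr}=O(1).\tag{3.14}$$

Thus $-\Delta U_\chi^{\rm c}=h\iota(\zeta)+O(h^2)$, and the first model step is

$$Z\mapsto Z+\Delta e_3+h\iota(\zeta)e_4+O(h^2),\qquad b\mapsto b-h\iota(\zeta)+O(h^2).\tag{3.15}$$

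It changes $s$ by $O(h^2)$.

*Step 3: the remaining steps.* With $U=U^{\rm s}$ and $h=m\Delta/\tau$, the model step has the form required in Lemma 2.1, in the variables $(u,q,s,b,t)$. Put $G_0=|u|^4u$. Up to smooth terms of order $h^2$, its modified equation is

$$\begin{aligned}\dot u&=q-\tfrac32\Delta G_0,&\dot q&=-G_0-\tfrac{2\alpha h}{\tau}q-\mu\nabla_u(r^8S)+\tfrac12\Delta\,(DG_0)q,\\ \dot s&=\mu b,&\dot b&=-\tfrac{2\alpha h}{\tau}b+\mu r^8S'(\chi).\end{aligned}\tag{3.16}$$

By rotational symmetry, it induces an equation for $(Z,b)$. The equation for $Z$ differs from (2.3) by $\Delta$ times a smooth field independent of $m,B,c$, plus $O(h^2)$. In particular,

$$\frac{dj}{dt}=-\frac{2\alpha h}\tau j-\Delta r^4j-\mu r^8S'(\chi)+O(h^2).\tag{3.17}$$

Apply the first model step, then the modified flow from $t=\Delta$ to $t=\tau$, and then $\mathcal R_h$. The resulting point $Z_+$ is smooth in $(\zeta,b,h,\lambda)$ and equals $Z^*$ at $h=0$. Hence

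$$M=\frac{1+h}h\,(Z_+-Z^*)$$

is smooth. By Lemma 2.1, the actual orbit stays within $O(h^{5/2})$ of this model. This also keeps $b$ and $U_\chi$ bounded, as Step 1 requires.

Now integrate (3.16) and (3.17) to first order in $h$, starting from (3.15). Since $S(\tau)-S(0)=2$, and the rescaling multiplies $j$ and $b$ by $(1+h)^2$, we obtain (i), (ii) and (iv).

*Step 4: the symplectic estimate.* The substitution $q\mapsto q-\Delta G$ in the first step is the map

$$\Theta(Z)=(r,\ p-\Delta U_r^{\rm c},\ \chi,\ j-\Delta U_\chi^{\rm c}).$$

It is exactly symplectic, and $\|D\Theta\|\le C_0+O(h)$ by (3.14). Also $\Delta^2\|DG\|\le C_0\Delta+O(h^2)$. Hence the rest of the first step differs from the identity in $Z$ by at most $C_0\Delta+O(h^2)$, both in value and in first derivative. The updated value of $b$ has $Z$-derivative at most $C_0+O(h)$.

By Step 3, the $Z$-component of the subsequent flow differs from the time-$\tau$ flow of (2.3) by at most $C_0\Delta+O(h^2)$, in $C^1$ as a function of $(Z,b)$. The chain rule gives

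$$\|D_ZZ_+-D\Phi_h(\Theta(Z))\,D\Theta(Z)\|\le C_0\Delta+O(h^2).$$

Since $D_\zeta M=(1+h)D_ZZ_+$, assertion (iii) follows from (2.4). $\square$

### 3.3. Stability of the Resonance

By Lemma 3.1(ii), $M(\cdot,b,0)$ is affine with linear part $A_{\kappa\sqrt\lambda}$, and $1$ is not an eigenvalue of this matrix. For $|b|\le2$ and small $h$, the implicit function theorem gives a smooth fixed point $\zeta^\circ(b,h)$ of $M(\cdot,b,h)$. By Lemma 2.3(ii),

$$\|\zeta^\circ(b,0)-\zeta^\infty\|+\|\partial_b\zeta^\circ(b,0)\|\le C_0/m.\tag{3.18}$$

The fourth coordinate of the fixed point equation and our choice of $K$ give

$$\iota(\zeta^\circ(b,0))=2\alpha-2+\frac\tau m\Big(\tau+\frac2{\sqrt\lambda}\Big),\qquad\kappa\sqrt\lambda\,\zeta_3^\circ(b,0)=\frac{2\tau}m\Big(1-\frac1{\sqrt\lambda}\Big).\tag{3.19}$$

Put

$$b^*=-1-\frac{\tau^2}{(2\alpha-2)m},\qquad \xi^n=\zeta^n-\zeta^\circ(b^n,1/n),$$

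$$\hat A_h=D_\zeta M(\zeta^\circ(b^*,h),b^*,h),\qquad \|\xi\|_h=\|P(\hat A_h)^{-1}\xi\|.$$

Here $P$ comes from Lemma 2.2 with $A=A_\kappa$. For small $h$, these norms are equivalent to the Euclidean norm with constants $C_0$.

**Lemma 3.2.** *There is $\epsilon_1>0$ such that the following holds for all large $m$, both choices depending only on $\alpha,N,\kappa$. Put*

$$\Lambda_n=\|\xi^n\|_{1/n}+\epsilon_1|b^n-b^*|.$$

*For every sufficiently small $\delta>0$ there is $n_0$ such that, if $n\ge n_0$, $\Lambda_n<\delta$ and (3.10) holds at $k_n$, then $\Lambda_{n+1}<\delta$.*

*Proof.* Lemma 3.1(i) and (3.19) give

$$b^{n+1}-b^*=\big(1-(2\alpha-2)h\big)(b^n-b^*)+h\kappa\sqrt\lambda\,\xi_3^n+O(h^2).\tag{3.20}$$

Choose $\epsilon_1$ so that $\epsilon_1\kappa\sqrt\lambda\,|\xi_3|\le\frac12(\alpha-2)\|\xi\|_h$ for all $\xi$.

At $h=0$, the derivative $D_\zeta M$ does not depend on $(\zeta,b)$. Consequently,

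$$M(\zeta^n,b^n,h)-\zeta^\circ(b^n,h)=\hat A_h\xi^n+O(h\delta\|\xi^n\|).$$

Lemmas 2.2 and 3.1(iii) imply

$$\|\hat A_h\xi\|_h\le\big(1-(\alpha-2)h+C_0h/m+O(h^2)\big)\|\xi\|_h .$$

By (3.18) and (3.20),

$$\big\|\zeta^\circ(b^{n+1},\tfrac1{n+1})-\zeta^\circ(b^n,\tfrac1n)\big\|\le C_0h\Lambda_n/m+O(h^2).$$

Finally, the norms at $1/n$ and $1/(n+1)$ differ by a factor $1+O(h^2)$. Together these estimates give

$$\Lambda_{n+1}\le\Big(1-\frac{\alpha-2}2h+\frac{C_0h}m+O(\delta h)\Big)\Lambda_n+O(h^{3/2}).$$

Take $m$ large and then $\delta$ small. The right side is then at most $(1-(\alpha-2)h/4)\delta+O(h^{3/2})$, which is less than $\delta$ for large $n$. $\square$

Let $\mathcal T_n$ be the set of triples $(y_{k_n},d_{k_n},\lambda)$ with $\lambda$ near $1$ that satisfy $\Lambda_n<\delta$ and (3.10). This set is open. It contains a triple with $\lambda=1$, $\xi^n=0$, $b^n=b^*$ and $\rho=\sigma=0$.

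**Lemma 3.3.** *Choose $m$ large, then $\delta$ and the range of $\lambda$ small, and then $n$ large. An auxiliary orbit starting in $\mathcal T_n$ is an orbit of (3.7) for $f_0$, and it has the following properties.*

*(i) For all $k\ge k_n$,*

$$f_0(y_{k+1})+\lambda\|\nabla f_0(y_{k+1})\|^2<f_0(x_k),\qquad\langle\nabla f_0(y_k),x_k-x_{k-1}\rangle<0.\tag{3.21}$$

*(ii) The modulus $|z|$ decreases along $(y_k)$, by at least $Rh/6$ over each block.*

*(iii) The cluster set of $(x_k)$ is $\Omega$, and $k^{3/2}f_0(x_k)$ has a positive limit.*

*Proof.* By Lemmas 3.1 and 3.2, the conditions defining $\mathcal T_n$ hold at the start of every later block. Fix one such block.

By (3.13) and (3.19), we can arrange that $|\vartheta|\le\vartheta_0$ at the start of this block and of the next. Thus $\chi$ starts within $0.11\Delta$ of $0$ and ends within $0.11\Delta$ of $\tau$. Each step increases it by $\Delta(1+O(h))$. At all intermediate points $y_k$, therefore,

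$$0.8\Delta\le\chi\le\tau-0.8\Delta.$$

These points lie off the cliffs, so the auxiliary iteration uses the true gradients of $f_0$. Passing from $y_k$ to $x_k$ changes $r$ and $\chi$ by $O(h^2)$. Hence the first $x_k$ of the block has $|\vartheta|<2\vartheta_0$, and the others lie off the cliffs.

Lemmas 2.3(ii) and 3.1(iv), together with (3.18), show that throughout the block

$$p\le h\Big(-\frac1{4\tau}+\frac{C_0}m+C_0\delta+O(h)\Big)\le-\frac h{5\tau}.\tag{3.22}$$

By (3.11) and (3.13), one step changes $r$ by at most $\Delta p^++C_0\Delta^2+O(h^3)$. For large $m$ this is at most $-h\Delta/(6\tau)$, which proves (ii).

Since $x_k=y_{k+1}-d_{k+1}$, Taylor's formula gives

$$U^{\rm s}(y_{k+1})-U^{\rm s}(x_k)\le\Delta p^++C_0\Delta^2+O(h^3)\le-\frac{h\Delta}{6\tau}.\tag{3.23}$$

After division by $R^6$, the term $c(|w|-1)^2/2$ is $O(h^4)$ at both points. Moreover, $\lambda R^{-6}\|\nabla f_0(y_{k+1})\|^2$ is at most $2\Delta^2$ off the cliffs, and is $O(h^2)$ on them. For large $m$, this proves the first inequality of (3.21) when both points are off the cliffs.

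Two steps remain. At the first $x_k$ of the block, $\Sigma\ge-1/2$ whereas $S=-1+O(h^2)$. At the last $y_{k+1}$, $\Sigma\le1/2$ whereas $S=1+O(h^2)$. In both cases, replacing $U^{\rm s}$ by the true $U$ improves (3.23) by at least $\mu/3$. This dominates every $O(h^2)$ term.

For the second inequality, recall that $x_k-x_{k-1}=d_{k+1}/\beta_k$. Off the cliffs,

$$R^{-6}\langle\nabla f_0(y_k),d_{k+1}\rangle\le\Delta p^++C_0\Delta^2+O(h^3)<0.$$

On a cliff, the left side equals $\Delta B_0'(\vartheta)+O(h^2)<0$. This proves (i).

Finally, $z\to0$ and $|w|\to1$ along both sequences. For small $\delta$ we have $b^l\le-1/2$ for all $l\ge n$. The change of $s$ over block $l$ is

$$\frac{\tau^2b^l}{m\sqrt\lambda}\cdot\frac1l+O(l^{-2}).$$

Thus $s\to-\infty$, while its increments tend to zero. Every point of $\Omega$ is therefore a cluster point.

In block $l$ we have $f_0(x_k)\sim R^6/6=\lambda^{-3/2}\tau^3/(6m^3l^3)$ and $k\sim ml^2/2$. This completes (iii). $\square$

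### 3.4. Starting from Rest

It remains to extend $f_0$ to $\mathbb R^4$ so that the algorithm, started with $y_1=x_0$, reaches $\mathcal T_n$ at time $k_n$.

*Proof of Theorem 3.2.* Fix $m$ as above, a small $c>0$, and then $\delta$. We take $n$ large and write $h=1/n$. In this proof $C$ denotes absolute constants, and all cutoffs are semialgebraic and of class $C^2$.

Choose $(Y,D,1)\in\mathcal T_n$ with $\rho=\sigma=0$, and put $\mathbf e=D/\|D\|$. The norm $\|D\|$ is of exact order $h^{3/2}$, and the $w$-part of $D$ is $O(h^2)$.

*Step 1: truncation.* Let $E=\Delta^3$, so that $f_0(Y)\sim E/6$. Fix a nondecreasing piecewise polynomial $C^2$ function $\Gamma_0$ that is the identity on $(-\infty,1/2]$ and constant on $[1,\infty)$. Put $\Gamma(t)=E\Gamma_0(t/E)$.

By (3.9), the set $\{f_0\le E\}$ is compact in $\mathcal D$. On it, $|z|=O(h^{1/2})$ and $\|\nabla f_0\|^2\le4cE+O(h^5)$. Therefore $F_1=\Gamma\circ f_0$ extends by the constant $\max\Gamma$ to a $C^2$ function on $\mathbb R^4$, and

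$$\|\nabla^2F_1\|\le Cc+o(1),\qquad F_1=\Gamma\circ H+O(h^4).\tag{3.24}$$

Consider the ray $Y-tD$, $t\ge0$. Along it, $|z|$ increases with $t$ by (3.22), and $|w|$ increases from $1$ because $\rho=\sigma=0$. Thus $H$ is nondecreasing in $t$. Where the ray meets $\{f_0\le E\}$, we have $t=O(1/h)$ and hence $|w|-1=O(h^2)$. It follows that

$$\|\nabla F_1\|=O(h^2)\quad\text{on the ray}.\tag{3.25}$$

*Step 2: a ramp.* Run (3.7) in one dimension, with $\lambda=1$, on the function $\frac c2\min(t,0)^2$, starting from $\hat y_1=\hat x_0=-1$. While $\hat y_k<0$, the points $\hat x_k=(1-c)\hat y_k$ are negative and strictly increasing.

This cannot continue forever. Otherwise the positive ratios $\gamma_k=\hat x_k/\hat x_{k-1}$ would satisfy $\gamma_{k+1}=(1-c)(1+\beta_k-\beta_k/\gamma_k)$, and so

$$\gamma_{k+1}-\gamma_k\le(1-c)(1+\beta_k)-2\sqrt{(1-c)\beta_k}.$$

The right side has a negative limit, which contradicts $\gamma_k>0$.

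Let $\bar k$ be the first index with $\hat y_{\bar k}\ge0$, and put $\bar t=\hat x_{\bar k-1}<0$. Neither depends on $n$. Choose a nonincreasing piecewise polynomial $C^2$ function $\psi$ such that

$$\psi'(t)=ct\ \ (t\le\bar t/2),\qquad\psi(t)=0\ \ (t\ge\bar t/4),\qquad|\psi''|\le Cc.$$

It generates the same orbit. For $k\ge\bar k$ we have $\hat x_k=\hat y_k$ and $0<\hat d_{k+1}=\beta_k\hat d_k\le\hat d_k$.

Put $\ell=\|D\|/\hat d_{k_n}$ and

$$X_k=Y+\ell(\hat x_k-\hat y_{k_n})\mathbf e,\qquad Y_k=Y+\ell(\hat y_k-\hat y_{k_n})\mathbf e,$$

$$F_2(x)=\ell^2\psi\big(\hat y_{k_n}+\langle\mathbf e,x-Y\rangle/\ell\big).$$

Then $(X_k,Y_k)$ is an orbit for $F_2$ that starts from rest and has state $(Y,D)$ at time $k_n$.

The function $F_2$ vanishes where $\langle\mathbf e,x-Y\rangle\ge-(k_n-\bar k)\|D\|$, and $(k_n-\bar k)\|D\|\to\infty$. For large $n$, therefore, $F_2=0$ on $\mathcal D$, and $F_1$ is constant near the segment $[Y_1,Y_{\bar k}]$. Note also that $\ell\ge\|D\|/\hat d_{\bar k}$, which is of order $h^{3/2}$.

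*Step 3: the approach.* Let $\varrho=h^{7/4}$. For large $n$, the balls of radius $\varrho$ centered at $Y_k$, $\bar k\le k<k_n$, are pairwise disjoint. They avoid $Y$, the circle $\Omega$ and the support of $F_2$. Put

$$V_k=\Gamma(H(Y_k))+h^{15/4}.$$

By Step 1, the sequence $(V_k)$ is nonincreasing.

Let $\phi:\mathbb R^4\to[0,1]$ be a cutoff that equals $1$ near $0$ and is supported in the open unit ball. Let $Q$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $Q''(t)=\min(t,1)$ for $t\ge0$. Take $\bar R$ larger than the norms of all points of $\mathcal D$ and of $[Y_1,Y]$. For $\varepsilon\ge0$, define

$$f(x)=F_1(x)+F_2(x)+cQ(\|x\|-\bar R)+\sum_{k=\bar k}^{k_n-1}\phi\Big(\frac{x-Y_k}\varrho\Big)\big(V_k-F_1(x)-\varepsilon\langle\mathbf e,x-Y\rangle\big).$$

The sum is finite. Hence $f$ is semialgebraic, $C^2$, nonnegative and coercive, and its zero set is $\Omega$.

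By (3.24) and (3.25), on the $k$th ball we have

$$|V_k-F_1|\le(Cc+o(1))\varrho^2,\qquad \|\nabla F_1\|\le(Cc+o(1))\varrho.$$

Thus $\|\nabla^2f\|\le Cc$ if we take first $n$ large and then $\varepsilon$ small. A suitable choice of $c$ gives the required Lipschitz constant.

*Step 4: the orbit.* For $\varepsilon=0$, the function $f$ is constant near each $Y_k$ with $\bar k\le k<k_n$. Hence, for $(x_0,\lambda,\varepsilon)=(Y_1,1,0)$, the orbit of (3.7) follows $(X_k,Y_k)$ and reaches $(Y,D)$ at time $k_n$. By continuity, the orbit reaches $\mathcal T_n$ for all nearby $(x_0,\lambda,\varepsilon)$, with $\|y_{k_n}-Y\|<\varrho$.

We claim that $f=f_0$ near the subsequent orbit described in Lemma 3.3. This orbit stays in $\{f_0<E/2\}$, so we only need to show that it avoids the balls. Along it, $x_k-y_k=O(h^{5/2})$. On the balls,

$$\langle\mathbf e,x-Y\rangle\le-\|D\|+\varrho,\qquad|z|\ge|z(Y)|-\varrho.$$

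During block $n$, the direction of motion turns by at most $\tau+o(1)<\pi/2$. Hence its points satisfy $\langle\mathbf e,x-Y\rangle\ge-2\varrho$. In later blocks, Lemma 3.3(ii) gives $|z|\le|z(Y)|+2\varrho-Rh/6$. Since $\varrho=o(h^{3/2})$, the claim follows.

Lemma 3.3 now gives (ii), (iii), and the inequalities of (i) for $k\ge k_n$. We check the earlier steps for small $\varepsilon>0$.

- For $k\le\bar k-2$, the orbit moves forward on the strictly decreasing part of the ramp. Thus $f(y_{k+1})<f(x_k)$ if $\beta_k>0$.
- For $k=\bar k-1$, the unperturbed values satisfy $f(X_k)=\max\Gamma+\ell^2\psi(\bar t)>V_{\bar k}$, because $\ell^2$ is at least of order $h^3$.
- For $\bar k\le k\le k_n-2$, we have $f(y_{k+1})-f(x_k)\le-\varepsilon\langle\mathbf e,d_{k+1}\rangle<-\lambda\varepsilon^2$.
- For $k=k_n-1$, (3.24) gives $V_k-f_0(Y)\ge h^{15/4}-O(h^4)$, whereas $\|\nabla f_0(Y)\|^2=O(h^5)$.

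The finitely many strict inequalities at the unperturbed orbit persist nearby. In fact, we have shown that

$$f(y_{k+1})+\lambda\|\nabla f(y_{k+1})\|^2<f(x_k)\qquad(k\ge\bar k-1).\tag{3.26}$$

For every $k<k_n$, the gradient $\nabla f(y_k)$ is a negative multiple of $\mathbf e$, and $\langle\mathbf e,x_k-x_{k-1}\rangle>0$. This gives the other inequality in (i).

Thus (3.7) coincides with Algorithm 1. Fixing a small $\varepsilon>0$ and a small neighborhood $\mathcal U\times\mathcal I$ of $(Y_1,1)$ completes the proof. $\square$

*Proof of Corollary 3.2.* By scaling, assume $\lambda_0=1$. Put $\nu=\min(L,1/2)$, and let $\tilde f$ be the function just constructed, with $\|\nabla^2\tilde f\|\le\nu$. Then $T=I-\nabla\tilde f$ is a $C^1$ diffeomorphism. Define

$$W(x)=\max_y\Big\{\tilde f(y)-\frac12\|x-y\|^2\Big\},\qquad f=-\frac\nu2\|\cdot\|^2,\qquad g=(1+\nu)W+\frac\nu2\|\cdot\|^2.$$

The function $W$ is semialgebraic, and the maximum is attained at $y=T^{-1}x$. Hence

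$$\nabla W(Ty)=\nabla\tilde f(y),\qquad\tilde f\le W\le\tilde f+\|\nabla\tilde f\|^2.\tag{3.27}$$

Differentiating the first identity gives $\nabla^2W\succeq-\frac\nu{1+\nu}I$. Thus $g$ is convex, and $F=(1+\nu)W$ is coercive. For $x=Ty$,

$$x+\nabla g(x)=(1+\nu)y=y-\nabla f(y).$$

The proximal gradient map of $(f,g)$ is therefore $T$.

It remains to check that the safeguard, which now compares values of $W$, accepts the orbit of Theorem 3.2. For $k\ge\bar k-1$ this follows from (3.26), which holds for $\tilde f$, and (3.27).

For the earlier steps, $T$ maps $[Y_1,Y_{\bar k-1}]$ onto $[X_1,X_{\bar k-1}]$. By (3.27), $W$ strictly decreases along the latter segment. Hence $W(Y_{k+1})<W(X_k)$ for $k\le\bar k-2$ with $\beta_k>0$, and these inequalities persist for nearby starting points. $\square$

**Remark 3.1.** The divergence extends to every dimension $d>4$. One adds $cQ(\|x'\|-1)$ in the extra variables $x'$, which remain constant when $\|x'\|<1$ initially.

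**Remark 3.2.** The function of Theorem 3.2 satisfies the assumptions on $F$ in Theorem 3.1. On this one problem, Algorithm 1 therefore converges from every starting point with the momentum $1/(k+1)$, and diverges from an open set with the prescribed Nesterov momentum.

**Remark 3.3.** The Hessian of our function changes by an amount of order $|z|^2$ across a cliff whose width is of order $|z|^3$. It is therefore not Lipschitz continuous near $\Omega$. Our results make no assertion about $g=0$ with $f$ analytic or of class $C^3$, about dimensions $d\le3$, or about $\alpha\le2$.

## REFERENCES

[1] Absil, P.-A., Mahony, R. and Andrews, B., *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., **16** (2005), 531–547

[2] Attouch, H., Bolte, J. and Svaiter, B. F., *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods*, Math. Program., **137** (2013), 91–129

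[3] Bao, C., Chen, L., Li, J. and Sun, D., *On the nonoccurrence of gradient restart in Nesterov accelerated gradient method*, arXiv:2610.26546, 2026

[4] Beck, A. and Teboulle, M., *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202

[5] Beck, A. and Teboulle, M., *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., **18** (2009), 2419–2434

[6] Bolte, J., Daniilidis, A. and Lewis, A., *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., **17** (2007), 1205–1223

[7] Bolte, J. and Pauwels, E., *Curiosities and counterexamples in smooth convex optimization*, Math. Program., **195** (2022), 553–603

[8] Boţ, R. I., Fadili, J. and Nguyen, D.-K., *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715, 2025

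[9] Chambolle, A. and Dossal, C., *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl., **166** (2015), 968–982

[10] Chirikov, B. V., *A universal instability of many-dimensional oscillator systems*, Phys. Rep., **52** (1979), 263–379

[11] Hairer, E., Lubich, C. and Wanner, G., *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006

[12] Jang, U. and Ryu, E. K., *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513, 2025

[13] Lessard, L., Recht, B. and Packard, A., *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95

[14] Li, Q., Zhou, Y., Liang, Y. and Varshney, P. K., *Convergence analysis of proximal gradient with momentum for nonconvex optimization*, in Proceedings of the 34th International Conference on Machine Learning, PMLR 70, 2017

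[15] Nesterov, Y. E., *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., **27** (1983), 372–376

[16] Ochs, P., Chen, Y., Brox, T. and Pock, T., *iPiano: inertial proximal algorithm for nonconvex optimization*, SIAM J. Imaging Sci., **7** (2014), 1388–1419

[17] O'Donoghue, B. and Candès, E., *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., **15** (2015), 715–732

[18] Veksler, V. I., *A new method of acceleration of relativistic particles*, J. Phys. USSR, **9** (1945), 153–158

[19] Wang, H. and Xu, H.-K., *A note on the accelerated proximal gradient method for nonconvex optimization*, Carpathian J. Math., **34** (2018), No. 3, 449–457

[20] Yao, Q., Kwok, J. T., Gao, F., Chen, W. and Liu, T.-Y., *Efficient inexact proximal gradient algorithm for nonconvex problems*, in Proceedings of IJCAI 2017; first version arXiv:1612.09069, 2016

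[21] *FISTA converges only weakly*, preprint, arXiv:2612.10287, 2026
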